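# Bits, Rounds and Accuracy in Distributed Ranking from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ objects are to be ranked from random pairwise comparisons, about $m$ per object, each flipped with a fixed probability in $(0,1/2)$. Wauthier, Jordan and Jojic showed that $K$ machines can reach normalized Kendall tau error $O(m^{-1/2})$ by sending $nK$ partial scores in one round. A centralized estimator reaches order $1/m$. In this paper we determine how much of this gap can be closed by any protocol. In our model the objects are divided evenly among the machines, the list of compared pairs is public, and each outcome is stored only on the machine of one of its two objects, chosen at random. Let $\kappa=\min\{K,m\}$. With $r$ rounds of broadcast and $B\ge C\log^2m$ bits per object, the optimal error for a uniformly random ranking is

$$\frac1m\max\Big\{1,\ \min\big\{\kappa^{1/2^r},\ \kappa^{1/2^{r-1}}/B\big\}\Big\},$$

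up to a factor $\kappa^{o(1)}\operatorname{polylog}(m)$. To this precision, the first $\kappa^{1/2^r}$ bits per object are worth no more than polylogarithmically many, and centralized accuracy costs $n\kappa^{1/2^{r-1}}$ bits.

## 1. Introduction

Large collections of pairwise comparisons are often stored on many machines. When it is expensive to move them, a ranking must be inferred from summaries. Wauthier et al. (2013) proposed win counts for this purpose. If each of $n$ objects takes part in about $m$ random comparisons, their Balanced and Unbalanced Rank Estimators (BRE and URE) invert an $O(m^{-1/2})$ fraction of all pairs. On $K$ machines, either estimator can be computed from $nK$ partial scores in a single round.

With all the data in one place, the optimal fraction is of order $1/m$ (Mao et al., 2018). The loss could be due to the choice of summary, to its length, or to the absence of interaction. We separate these three causes by proving a lower bound for arbitrary protocols, together with protocols that nearly match it.

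The table describes the answer for fixed, nonzero noise and $K\le m$, with each outcome stored on one machine. Factors $K^{o(1)}\operatorname{polylog}(m)$ are omitted, and bits are counted per object.

| Rounds | Error with $\operatorname{polylog}(m)$ bits | Bits needed to improve on it | Bits needed for error $1/m$ |
|---|---|---|---|
| $1$ | $K^{1/2}/m$ | $K^{1/2}$ | $K$ |
| $2$ | $K^{1/4}/m$ | $K^{1/4}$ | $K^{1/2}$ |
| $r$ | $K^{1/2^r}/m$ | $K^{1/2^r}$ | $K^{1/2^{r-1}}$ |

To this precision, the volume of communication in the partial score scheme is necessary and sufficient for *centralized* accuracy in one round. When $K\ge m$, on the other hand, the rate $m^{-1/2}$ cannot be improved in one round even by arbitrary summaries of $\sqrt m$ bits per object.

Section 2 defines the model and Section 3 reviews earlier work. We prove the lower bound in Section 4, analyze the protocols in Section 5, and conclude in Section 6.

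## 2. Preliminaries

The true ranking $\pi^*$ is uniform on $S_n$. Each pair is measured independently with probability $q=m/n$, where $4\le m\le n$. Each measurement is independently correct with a known probability $p\in(1/2,1)$, and we write $\lambda=2p-1$.

The objects are divided into fixed sets $D_1,\dots,D_K$ of size $n/K$, where $2\le K\le n$. For each pair, a fair coin selects one of its objects as the *owner*. The outcome is stored only on the owner's machine. The measured pairs, their owners and any shared random bits form the public information $G$.

In each of $r$ rounds, all machines simultaneously broadcast prefix-free messages. A message may depend on $G$, earlier messages, the sender's outcomes and its private coins. Let $\Pi_t$ be the transcript of the first $t$ rounds. The expected length of $\Pi_r$ is at most $nB$ bits, divided in any way among machines and rounds. A server computes the prediction $\hat\pi$ from $(G,\Pi_r)$. As in Section 6.1 of Wauthier et al. (2013), the comparisons are generated on the machines; we count only the communication that follows.

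Let $\operatorname{inv}(\hat\pi)$ be the Kendall tau distance from $\pi^*$. We study

$$\eta_r(B)=\inf\ \mathbb E\operatorname{inv}(\hat\pi)\Big/\binom n2,$$

where the infimum is over all such protocols. We use the inequalities of Diaconis and Graham (1977),

$$\operatorname{inv}(\hat\pi)\le\sum_j|\hat\pi(j)-\pi^*(j)|\le2\operatorname{inv}(\hat\pi).\tag{1}$$

Finally, put $\kappa=\min\{K,m\}$ and

$$\Phi_r(x,B)=\max\Big\{1,\ \min\big\{x^{1/2^r},\ x^{1/2^{r-1}}/B\big\}\Big\}.$$

## 3. Related Research

The noise model was studied by Braverman and Mossel (2008). Mao et al. (2018) established its centralized minimax rate under random sampling. For sampling with replacement they also analyzed a multistage algorithm, which repeatedly recounts wins among objects whose order is still uncertain. Our protocols use their refinement idea. They do not consider communication constraints.

Communication lower bounds for statistical estimation were developed by Zhang et al. (2013) and Braverman et al. (2016), among others. Their interactive bounds, for problems such as mean estimation, do not depend on the number of rounds. We use the standard factorization of transcript probabilities (Bar-Yossef et al., 2004) and an argument of strong data processing type. Lemma 4.6 is a martingale counterpart of the Hellinger subadditivity of Jayram (2009) and Braverman et al. (2016).

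Exponents that shrink geometrically with the number of rounds go back to parallel comparison algorithms (Valiant, 1975). Braverman et al. (2019) study rounds for ranking, with and without noise. In those problems the algorithm chooses which comparisons to make. Round elimination for broadcast protocols appears in Alon et al. (2015) and Assadi et al. (2022), who construct hard distributions recursively. Here one distribution, the usual noisy sorting model, is hard for every $r$.

Federated and decentralized aggregation of voters' rankings has been studied by Sima et al. (2024) and Le Caillec et al. (2026). We know of no earlier lower bound relating bits, rounds and error for passively sampled comparisons.

## 4. A Lower Bound for All Protocols

**Theorem 4.1.** *For $p\in(1/2,1)$ and $\gamma\in(0,1)$ there is $c=c(p,\gamma)>0$ such that, in the model of Section 2, for all $r\ge1$ and $B\ge1$,*

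$$\eta_r(B)\ge\frac cm\max\left\{1,\ \frac{\Phi_r(\kappa^{1-\gamma},B)}{\log^3(2\kappa)}\right\}.$$

*The same bound holds for every assignment of owners fixed in advance.*

The proof maintains two statements about a scale that shrinks with each round. The transcript cannot locate a typical object within that scale, and it says little about comparisons between objects that close together. The first statement prevents a machine from concentrating its next message on the comparisons that matter at the next scale. The second ensures that noise still masks its attempts to aggregate them.

Throughout this section, $c$ and $C$ denote positive constants depending only on $p$ and $\gamma$.

### 4.1. Transcript Likelihoods

Generate $\pi^*$ by sorting independent uniform variables $\theta_j\in[0,1]$. For a measured pair $e=\{i,j\}$ with $i<j$, let $s_e=\operatorname{sign}(\theta_j-\theta_i)$. Its outcome is a sign $Y_e$ with mean $\lambda s_e$.

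We generate $Y_e$ in two steps. First draw $W_e\in\{-1,0,1\}$ from $\mu_{s_e}$, where

$$\mu_s(\pm s)=(\sqrt\lambda\pm\lambda)/2,\qquad\mu_s(0)=1-\sqrt\lambda.$$

Then set $Y_e=W_e$ if $W_e\ne0$, and let $Y_e$ be a fair sign otherwise. The law $\mu_s$ has mean $\lambda s$. The two laws $\mu_\pm$ differ pointwise by a factor of at most $\Gamma=(1+\sqrt\lambda)/(1-\sqrt\lambda)$.

Let $W^k$ collect these variables for the pairs stored on machine $k$, and let $M_k^t$ be its message in round $t$. Given $G$ and $W$, the probability of a transcript $\Pi_t$ is $\prod_kg_k^t(W^k)$. Here $g_k^t$ is the probability that machine $k$ sends its part of the transcript when supplied with the other parts.

A zero in $W$ stands for a fair sign, so $g_k^t$ is affine in each coordinate:

$$g_k^t=g_k^t\big|_{W_e=0}\,(1+W_eb_e^t),\qquad|b_e^t|\le1.\tag{2}$$

We take $b_e^t=0$ if the first factor vanishes. The coefficient $b_e^t$ is determined by $G$, $\Pi_{t-1}$, $M_k^t$ and the coordinates of $W^k$ other than $W_e$. Also $b_e^0=0$.

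**Lemma 4.2.** *For every $t\le r$, $\ \mathbb E\sum_e(b_e^t)^2\le CnB$.*

*Proof.* Given $(G,\theta,W)$, the signs $Y_e$ with $W_e=0$ are independent and fair. After observing $\Pi_t$, their means are $b_e^t$. By independence, their mutual informations with $\Pi_t$ sum to at most its entropy. Pinsker's inequality therefore gives

$$\tfrac12\,\mathbb E\sum_e\mathbf 1(W_e=0)(b_e^t)^2\le nB\log2.$$

Given $(G,\theta)$, (2) shows that the law of $(W_{-e},\Pi_t)$ conditional on any value of $W_e$ is at most twice its law conditional on $W_e=0$. Removing the indicator thus costs a factor of at most $2/(1-\sqrt\lambda)$. ∎

For the realized transcript, let $L_k^t(\theta)$ be the average of $g_k^t(W^k)$ when $W^k$ is drawn according to $\theta$. The likelihood of $\theta$ is $L^t(\theta)=\prod_kL_k^t(\theta)$. Write $\theta^{j,y}$ for $\theta$ with its $j$th coordinate increased by $y$, and set

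$$R^t(j,y)=L^t(\theta^{j,y})/L^t(\theta).$$

### 4.2. A Recursion over Scales

Let $h=A\log(2\kappa)$, where $A=A(p,\gamma)$ is sufficiently large. The constants in Proposition 4.3 and its proof do not depend on $A$. Consider numbers $w_0,\dots,w_r$ with

$$w_0=\kappa^{1-\gamma},\qquad w_{t+1}^2\le w_t/h,\qquad w_r\ge h.\tag{3}$$

Put $\sigma_t=w_t/m$ and $a_t=1/2+2\sigma_t$. Condition (3) forces $\kappa\ge A$. For large $A$ we therefore have $\sigma_0\le\kappa^{-\gamma}\le1/16$, $\ \sigma_{t+1}\le\sigma_t/2$ and $a_{t+1}+\sigma_{t+1}\le a_t$. The cutoffs $a_t$ serve only to keep us away from the end of $[0,1]$.

Let $N_t$ be the set of measured pairs $\{i,j\}$ with $\theta_i\le a_t$ and $\theta_i<\theta_j\le\theta_i+\sigma_t$. We call $i$ the lower object of the pair. With $c_0=1/200$, define

$$\xi_t=\frac1n\,\mathbb E\sum_{e\in N_t}(b_e^t)^2,\qquad
\phi_t=\sup_{0\le y\le\sigma_t}\frac1n\sum_j\mathbb P\big(\theta_j\le a_t,\ R^t(j,y)<c_0\big).$$

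Set $\varepsilon_t=\xi_t+\phi_t+1/\kappa$, so that $\varepsilon_0=1/\kappa$.

**Proposition 4.3.** *Under (3), there is $C_1=C_1(p,\gamma)$ such that for $t<r$,*

$$\varepsilon_{t+1}\le C_1w_{t+1}\,(B/w_t+\varepsilon_t).$$

We first show how the theorem follows.

*Proof of Theorem 4.1.* For $\sigma\le1/4$, let $\Delta_j$ count the objects $l$ with $\theta_l\in(\theta_j,\theta_j+\sigma]$. The shift $\theta\mapsto\theta^{j,\sigma}$ preserves volume and increases the rank of $j$ by $\Delta_j$. The errors of any prediction at these two points sum to at least $\Delta_j$. Hence

$$2\,\mathbb E|\hat\pi(j)-\pi^*(j)|\ge\mathbb E\big[\mathbf 1(\theta_j\le\tfrac12)\,\Delta_j\min\{1,R^r(j,\sigma)\}\big].\tag{4}$$

First take $\sigma=1/m$. If $\Delta_j'$ of these $\Delta_j$ objects were compared with $j$, then $R^r(j,\sigma)\ge\Gamma^{-\Delta_j'}$. Conditional on a particular object lying in the interval, $\Delta_j'$ has mean at most 2. By Jensen's inequality, the right side of (4) is at least $(n-1)\sigma\Gamma^{-2}/2$. With (1), this proves $\eta_r(B)\ge c/m$.

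Next take $w_0=\kappa^{1-\gamma}$, $\ w_{t+1}=\sqrt{w_t/h}$ for $t\le r-2$, and

$$w_r=\min\big\{\sqrt{w_{r-1}/h},\ w_{r-1}/(hB)\big\}.$$

For $t<r$ we have $hw_t=(hw_0)^{1/2^t}$, so

$$w_r\ge h^{-2}\min\big\{w_0^{1/2^r},\ w_0^{1/2^{r-1}}/B\big\}.$$

If $w_r<h$, then $\Phi_r(w_0,B)\le h^3$, and the bound $c/m$ proves the theorem.

Otherwise (3) holds. We have $\varepsilon_0\le B/w_0$. Since $h\ge2C_1$, Proposition 4.3 gives $\varepsilon_t\le B/w_t$ for all $t<r$ by induction. One more application gives $\varepsilon_r\le2C_1/h\le1/8$.

Use (4) with $\sigma=\sigma_r$. Given $\theta_j\le1/2$, the variable $\Delta_j$ is binomial with mean $(n-1)\sigma_r\ge h/2$. It falls below half its mean with probability at most $1/8$. Averaged over $j$, the right side of (4) is therefore at least $c_0(n-1)\sigma_r/8$. Thus $\eta_r(B)\ge cw_r/m$, as required. ∎

### 4.3. The Effect of One Round

It remains to prove Proposition 4.3. Fix $t<r$ and put

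$$d=\lceil2/\gamma\rceil,\qquad c_1=\frac{c_0}{4\Gamma^{2d}},\qquad\delta=\frac{2w_{t+1}}{c_1w_t}.$$

By (3), $\delta^2w_t\le4/(c_1^2h)$. We can therefore choose $A$ so that

$$16\Gamma^2\delta^2w_t\le1/\log(2\kappa)\le1.\tag{5}$$

In particular, $\delta\le1/(4\Gamma)$.

Call $j$ *crowded* if some machine $k$ with $j\notin D_k$ stores more than $d$ pairs $\{j,l\}$ with $\theta_l\in(\theta_j,\theta_j+\sigma_0]$. Every such $l$ belongs to $D_k$, so a union bound gives

$$\mathbb P(j\text{ is crowded})\le K(w_0/K)^{d+1}\le\kappa^{1-\gamma d}\le1/\kappa.\tag{6}$$

For $j\notin D_k$, let $\mathcal F_{j,k}$ consist of $(G,\theta_{-j},W^k,\Pi_t,M_k^{t+1})$. The conditional density of $\theta_j$ given $\mathcal F_{j,k}$ is proportional to

$$\ell(\theta_j)=\mathbb P(W^k\mid G,\theta)\prod_{l\ne k}L_l^t(\theta),$$

because the remaining factor $g_k^{t+1}(W^k)$ does not involve $\theta$. Say that $j$ is *diffuse for $k$* if $j\notin D_k$, $\ \theta_j\le a_t$, and

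$$\int_{\theta_j}^{\theta_j+\sigma_t/2}\ell(x)\,dx\ge c_1\sigma_t\,\ell(\theta_j).$$

Suppose that $J$ and $I\subseteq[0,1]$ are intervals determined by $\mathcal F_{j,k}$, with $J+[0,\sigma_t/2]\subseteq I$. At every point of $J$ where $j$ is diffuse, $\ell$ is at most $(c_1\sigma_t)^{-1}\int_I\ell$. Hence

$$\mathbb P\big(\theta_j\in J,\ j\text{ diffuse for }k\ \big|\ \mathcal F_{j,k},\ \theta_j\in I\big)\le\frac{|J|}{c_1\sigma_t}.\tag{7}$$

Call a pair in $N_{t+1}$ *exceptional* if neither of its objects is diffuse for the machine that stores it.

**Lemma 4.4.** *The expected number of exceptional pairs is at most $Cnw_{t+1}\varepsilon_t$. Moreover,*

$$\xi_{t+1}\le C(\delta B+w_{t+1}\varepsilon_t).$$

*Proof.* Suppose that $\theta_j\le a_t$, that $j$ is not crowded, and that $j\notin D_k$. Shifting $j$ by $y\le\sigma_t$ changes each of $\mathbb P(W^k\mid G,\theta)$ and $L_k^t(\theta)$ by a factor of at most $\Gamma^d$. Thus

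$$\ell(\theta_j+y)\ge\Gamma^{-2d}R^t(j,y)\,\ell(\theta_j).$$

If $R^t(j,y)\ge c_0$ for at least half of the $y\in[0,\sigma_t/2]$, then $j$ is diffuse for every machine other than its own. Let $X$ count the objects with $\theta_j\le a_t$ for which this conclusion fails. Markov's inequality and (6) give $\mathbb EX\le n(2\phi_t+1/\kappa)$.

The degree $d_j$ of $j$ in $N_{t+1}$ is dominated by a binomial variable of mean $2w_{t+1}$. Therefore

$$\mathbb E(d_j-4w_{t+1})_+\le\mathbb E\,2^{d_j-4w_{t+1}}\le\exp(-w_{t+1}/2)\le1/\kappa.$$

In expectation, at most $4w_{t+1}\mathbb EX+n/\kappa$ pairs of $N_{t+1}$ meet the objects counted by $X$. Every other exceptional pair has both objects on one machine. There are at most $nw_{t+1}/K$ of these in expectation. This proves the first claim.

Now let $e=\{i,j\}$ be stored on $k$, with $i\in D_k$ and $j\notin D_k$. Its coefficient $b_e^{t+1}$ is determined by $\mathcal F_{j,k}$. Apply (7) with $I=[0,1]$ and $J=[\theta_i-\sigma_{t+1},\theta_i+\sigma_{t+1}]\cap[0,a_t]$. Given $\mathcal F_{j,k}$, the probability that $e$ is a nonexceptional member of $N_{t+1}$ is at most $\delta$. By Lemma 4.2, such pairs contribute at most $C\delta B$ to $\xi_{t+1}$. Each exceptional pair contributes at most $1/n$. ∎

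To bound $\phi_{t+1}$, fix $y\in[0,\sigma_{t+1}]$. For an object $i$, let $k(i)$ be its machine. Set $\theta'=\theta^{i,y}$ if $\theta_i\le a_{t+1}$, and $\theta'=\theta$ otherwise. The likelihood ratio for this shift is the product of the factors

$$R_{i,l}=L_l^{t+1}(\theta')/L_l^{t+1}(\theta).$$

The difficult factor is $R_{i,k(i)}$, since that machine may store many of the affected comparisons.

**Lemma 4.5.** $\displaystyle\frac1n\sum_i\mathbb P\big(R_{i,k(i)}<1/100\big)\le C(\delta B+w_{t+1}\varepsilon_t).$

*Proof.* We introduce an auxiliary law $\mathbb Q$. It imitates the shift by changing which objects lie close to $i$, while preserving the law of the machine's data and message. We show that the transcript can hardly distinguish $\mathbb Q$ from $\mathbb P$. We then show that, outside a small event, $\mathbb Q$ is bounded by a constant multiple of the law with that machine's data shifted.

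*Conditioning.* Fix $i$ and write $k=k(i)$. If $\theta_i\le a_{t+1}$, let $S$ be the set of $j$ such that $\{i,j\}$ is stored on $k$ and $\theta_j\in I=(\theta_i,\theta_i+\sigma_t]$. Otherwise let $S=\varnothing$. Order $S$ by label, and use the subscript $j$ for the pair $\{i,j\}$.

Let $\mathcal C$ consist of $G,\theta_i,S,\Pi_t$ and the coordinates of $W^k$ other than $W_S=(W_j)_{j\in S}$. The signs $s_j$ for $j\in S$ are determined by $\mathcal C$. Put

$$T_j=\mathbf 1(\theta_j\le\theta_i+y),\qquad
\zeta_j=\frac{\mu_{-s_j}(W_j)}{\mu_{s_j}(W_j)}-1,\qquad
\Lambda=\prod_{j\in S}(1+T_j\zeta_j).$$

Then $|\zeta_j|\le\Gamma$ and

$$R_{i,k}=\mathbb E[\Lambda\mid G,\theta,\Pi_{t+1}].\tag{8}$$

Write $M=M_k^{t+1}$. Let $U$ consist of $\theta$ and the other machines' messages in round $t+1$. Given $\mathcal C$, the joint law of $(W_S,M,U)$ is proportional to

$$g_k^{t+1}(W^k)\prod_{j\in S}\mu_{s_j}(W_j)$$

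times a function of $U$. So $(W_S,M)$ and $U$ are independent given $\mathcal C$. By (2),

$$\big|\mathbb E[\zeta_j\mid\mathcal C,M,W_{S\setminus j}]\big|
=\frac{2\lambda|b_j^{t+1}|}{1+\lambda s_jb_j^{t+1}}\le C|b_j^{t+1}|.\tag{9}$$

The same calculation without $M$ gives

$$\big|\mathbb E[\zeta_j\mid\mathcal C,W_{S\setminus j}]\big|\le C|b_j^t|.\tag{10}$$

*Regular indices.* Let $u_j=\mathbb P(T_j=1\mid\mathcal C,T_{<j})$, and call $j\in S$ *regular* if $u_j\le\delta$. For $j\notin D_k$, on the event $j\in S$, both $\mathcal C$ and $T_{<j}$ are determined by $\mathcal F_{j,k}$. Thus (7), with $J=(\theta_i,\theta_i+y]$, gives

$$\mathbb P(T_j=1,\ j\text{ diffuse for }k\mid\mathcal C,T_{<j})\le\delta/2.$$

For $j\in D_k$ this probability is zero. If $j$ is irregular, at least half of $u_j$ therefore comes from the event that $\{i,j\}$ is exceptional. Let $\Omega$ be the event that every $j\in S$ with $T_j=1$ is regular. Then

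$$\mathbb P(\Omega^c)\le2\,\mathbb E\,\#\{\text{exceptional pairs with lower object }i\}.\tag{11}$$

*The auxiliary law.* Define

$$\frac{d\mathbb Q}{d\mathbb P}=Z=\prod_{j\text{ regular}}\left(1+\frac{T_j-u_j}{1-u_j}\,\zeta_j\right).$$

The factors are positive. Given $(\mathcal C,W_S,M,T_{<j})$, the $j$th factor has mean one. So $\mathbb Q$ is a probability measure under which $(\mathcal C,W_S,M)$ keeps its law. Under $\mathbb Q$, the variables $T_j$ are drawn successively, with success probability $u_j(1+\zeta_j)$ at regular indices and $u_j$ elsewhere. Finally $U$ is drawn from its original law given $(\mathcal C,T)$.

Let $\mathsf{KL}$ be the relative entropy of $\mathbb Q$ with respect to $\mathbb P$ on $(\mathcal C,M,U)$. By the preceding description, it equals their relative entropy on $(\mathcal C,M,T)$. Put $z_j=\mathbb E_{\mathbb Q}[\zeta_j\mid\mathcal C,M,T_{<j}]$. The chain rule and the chi-squared bound for Bernoulli laws give

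$$\mathsf{KL}\le\mathbb E_{\mathbb Q}\sum_{j\text{ regular}}\frac{u_jz_j^2}{1-u_j}
\le C\delta\,\mathbb E\sum_{j\in S}(b_j^{t+1})^2.\tag{12}$$

For the second inequality, apply Jensen's inequality after conditioning further on $W_{S\setminus j}$. Since $T_{<j}$ was generated without using $W_j$, the resulting conditional expectation is the one in (9).

*Comparison with the shift.* On $\Omega$ we have $Z\le\Lambda\exp(-V)$, where

$$V=\sum_{j\text{ regular}}\frac{(1-T_j)u_j\zeta_j}{1-u_j}.$$

Each summand has magnitude at most $2\delta\Gamma$. Its $\mathbb Q$-mean given $(\mathcal C,W_{<j},T_{<j})$ is

$$u_j\beta_j-\frac{u_j^2}{1-u_j}\,\mathbb E[\zeta_j^2\mid\mathcal C,W_{<j}],
\qquad\text{where }\beta_j=\mathbb E[\zeta_j\mid\mathcal C,W_{<j}].$$

A Chernoff bound gives $|S|\le2w_t$ except with probability $1/\kappa$. On this event, which is determined by $\mathcal C$, Cauchy–Schwarz and (5) show that the conditional means sum to at least $-(\sum_j\beta_j^2)^{1/2}-1$. By the Azuma–Hoeffding inequality, the centered sum is below $-1$ with probability at most $\exp(-1/(16\Gamma^2\delta^2w_t))\le1/\kappa$. Markov's inequality for $\sum_j\beta_j^2$, followed by Jensen's inequality and (10), now yields

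$$\mathbb Q(V<-3)\le2/\kappa+C\,\mathbb E\sum_{j\in S}(b_j^t)^2.\tag{13}$$

*Conclusion.* Let $F=\{R_{i,k}<1/100\}$. By (8),

$$\mathbb Q(F\cap\Omega)\le\mathbb Q(V<-3)+\exp(3)\,\mathbb E[\Lambda\mathbf 1_F]\le\mathbb Q(V<-3)+\mathbb P(F)/4.$$

The event $F\cap\Omega$ is determined by $(\mathcal C,M,U)$. Relative entropy dominates $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$, so

$$\mathbb P(F\cap\Omega)\le2\,\mathbb Q(F\cap\Omega)+2\,\mathsf{KL}.$$

Combining the last two displays,

$$\mathbb P(F)\le2\,\mathbb P(\Omega^c)+4\,\mathbb Q(V<-3)+4\,\mathsf{KL}.$$

Now average over $i$. Every pair $\{i,j\}$ with $j\in S$ lies in $N_t$ and has lower object $i$, so no pair is counted twice. The result follows from (11)–(13) and Lemmas 4.2 and 4.4. ∎

**Lemma 4.6.** $\displaystyle\frac1n\sum_i\mathbb P\Big(\prod_{l\ne k(i)}R_{i,l}<1/2\Big)\le1/\kappa+C\xi_{t+1}.$

*Proof.* Condition on $(G,\theta)$, with $i$ not crowded. For $l\ne k(i)$, let $P_l$ be the set of pairs on machine $l$ whose signs change under the shift. There are at most $d$ of them, and they lie in $N_{t+1}$ with lower object $i$.

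Change their laws one at a time. By (2), changing the law of $W_e$ changes $L_l^{t+1}$ by at most twice the average of $g_l^{t+1}|_{W_e=0}\,|b_e^{t+1}|$ under an intermediate product law. That law is at most $\Gamma^d$ times the original one. Also, the average of $g_l^{t+1}$ over $W_e$ is at least $(1-\lambda)\,g_l^{t+1}|_{W_e=0}$. Consequently

$$|R_{i,l}-1|\le C\sum_{e\in P_l}\mathbb E\big[|b_e^{t+1}|\ \big|\ \Pi_{t+1}\big],
\qquad
\mathbb E(R_{i,l}-1)^2\le C\sum_{e\in P_l}\mathbb E(b_e^{t+1})^2.$$

Next reveal the messages one at a time, and define the factors $R_{i,l}$ in the same way for each partial transcript. Each factor with $l\ne k(i)$ is a likelihood ratio martingale with values in $[\Gamma^{-d},\Gamma^d]$. Their product is also a likelihood ratio martingale, starting at one. A message changes only its sender's factor.

Stop the product when it leaves $[1/2,2]$. Each increment of the stopped product is at most $2\Gamma^d$ times the increment of the sender's factor in magnitude. Orthogonality of martingale increments and Chebyshev's inequality give

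$$\mathbb P\Big(\prod_{l\ne k(i)}R_{i,l}<1/2\Big)\le16\Gamma^{2d}\sum_{l\ne k(i)}\mathbb E(R_{i,l}-1)^2.$$

Average over $(G,\theta)$ and $i$, using (6) for crowded objects. ∎

*Proof of Proposition 4.3.* If $\theta_i\le a_{t+1}$ and $R^{t+1}(i,y)<1/200$, then one of the events in Lemmas 4.5 and 4.6 occurs. Together with Lemma 4.4, this gives $\varepsilon_{t+1}\le C(\delta B+w_{t+1}\varepsilon_t)$. Substitute the value of $\delta$. ∎

## 5. Matching Protocols

**Theorem 5.1.** *For $p\in(1/2,1)$ there is $C=C(p)$ such that, in the model of Section 2, for all $r\ge1$ and $B\ge C\log^2m$,*

$$\eta_r(B)\le\frac{C\log^4m}{m}\,\Phi_r(\kappa,B).$$

Each term in the minimum defining $\Phi_r$ has its own protocol. The first broadcasts win counts against nearby objects. The second also sends a sample of the individual outcomes.

In this section constants depend only on $p$, and we may assume that $m$ is large. Let $s=\lceil\log_2\log_2m\rceil$. Since $\Phi_s(\kappa,B)\le2$, we may also assume $r\le s$.

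### 5.1. Refining Position Estimates

We first construct independent batches of data. Divide the objects into classes $V_0,V_1,V_2$, indexed modulo 3, splitting the whole set and each $D_k$ as evenly as possible. Keep a comparison only if its owner is in some $V_c$ and its other object is in $V_{c+1}$. Each pair from different classes is then available independently with probability $q/2$.

Put $q'=q/(6s)$ and $\lambda'=\lambda/(3s)$. Since $1-(1-q')^{3s}\le q/2$, public coins can select $3s$ possibly overlapping batches of available pairs so that every pair from different classes belongs to every batch independently with probability $q'$.

To make the outcomes independent as well, we clone them, as in Brennan et al. (2019). Let $P_\pm$ be the law of $3s$ independent signs of mean $\pm\lambda'$. Given an outcome $Y$, its machine samples from

$$\frac{P_++P_-}2+Y\,\frac{P_+-P_-}{2\lambda}.$$

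This is a probability distribution, because

$$\frac{|P_+-P_-|}{P_++P_-}\le\tanh(3s\operatorname{artanh}\lambda')\le\lambda.$$

If $\mathbb EY=\pm\lambda$, the sample has law $P_\pm$. Using one coordinate per batch makes the batches independent given $\pi^*$.

For a fixed set $U$ of density $\alpha=|U|/n$, let $\rho_U(i)$ count the members of $U$ preceding $i$. We call $(z_i)_{i\in V}$ *$(\tau,\epsilon)$-estimates of $\rho_U$ on $V$* if

$$\mathbb P\big(|z_i-\rho_U(i)|>\alpha\tau\big)\le\epsilon\qquad\text{for all }i\in V.$$

When $U$ and $V$ both contain all objects, we call them *$(\tau,\epsilon)$-positions*.

Set $\epsilon_0=m^{-15s-1}$ and $H=Cs\log m$, with $C$ large. We always have $\epsilon\ge\epsilon_0$, $\ \tau\ge n/m$, and $\alpha\tau\ge H$ for every density in use. Chernoff bounds for sampling without replacement then give the following for each $i$, except with probability $\epsilon_0$:

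> **(S)** At most $6\alpha\tau$ members of $U$ lie within $\tau$ positions of $i$. Every object $j$ farther away satisfies $|\rho_U(j)-\rho_U(i)|\ge\alpha\tau/3$.

**Lemma 5.2.** *Let $z$ be $(\tau,\epsilon)$-estimates of $\rho_U$ on $V$, and let $U'\subseteq V$ be fixed. The counts $\#\{j\in U':z_j<z_i\}$ are $(43\tau,Cm\epsilon)$-estimates of $\rho_{U'}$ on $V$.*

*Proof.* Let $\alpha'$ be the density of $U'$. Apply (S) at scale $7\tau$ to both sets. If $z_i$ and $z_j$ are accurate and $j$ is more than $7\tau$ positions from $i$, their order is correct. At most $42\alpha'\tau$ members of $U'$ are closer. By Markov's inequality, at most $\alpha'\tau$ members of $U'$ are inaccurate, except with probability $\epsilon n/\tau\le m\epsilon$. ∎

We refer to this operation as *counting*. For the next step, choose a reference set $U_c\subseteq V_{c'}$ for each class, where either $c'=c+1$ for all $c$, or $c'=c-1$ for all $c$.

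> **Refinement step.** The inputs are $(\tau,\epsilon)$-positions and an unused batch, thinned to a rate $q''\le q'$.
>
> 1. For each class $c$, let $U=U_c$ have density $\alpha$. Obtain estimates $z$ of $\rho_U$ on all objects by counting. For $i\in V_c$, put $J_i=\{j\in U:|z_j-z_i|\le86\alpha\tau\}$ and compute
> $$z_i'=\#\{j\in U:z_j<z_i-86\alpha\tau\}+\sum_{j\in J_i}\left(\frac12+\frac{Y'_{ji}}{2\lambda'q''}\right).$$
> Here $Y'_{ji}$ is $1$ if the batch says that $j$ precedes $i$, $-1$ if it says the opposite, and $0$ if the pair is absent. Round $z_i'$ to the nearest multiple of $\alpha n/m$ in $[0,\alpha n]$.
> 2. For each $c$, count using the values $z'$ on $V_{c'}$ to estimate $\rho_{U_c}$ there. This gives estimates of $\rho_{U_c}$ on $V_c\cup V_{c'}$. Count again to estimate $\rho_{V_c}$ and $\rho_{V_{c'}}$ on that union.
> 3. For each object, add one estimate of each of $\rho_{V_0},\rho_{V_1},\rho_{V_2}$.

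**Lemma 5.3.** *Suppose that the reference sets have density at least $\alpha_0$, and let $\tau_*=CH/(\alpha_0\lambda'^2q'')$ with $C$ large. If $\tau\ge\tau_*$, the step produces $(\sqrt{\tau\tau_*},m^5\epsilon)$-positions.*

*Different objects $i$ may use different input positions in step 1. Pairs may also be withheld from the batch. For this, the withheld set must be independent of the batch given $\pi^*$ and the earlier data, and each pair must have probability at most $2\epsilon$ of being both withheld and within $600\tau$ positions.*

*Proof.* Put $\tau'=\sqrt{\tau H/(\alpha_0\lambda'^2q'')}$, so that $n/m\le\tau'\le\tau$. Fix $i$. By Lemma 5.2 and Markov's inequality, the following all hold except with probability $Cm^2\epsilon$:

- The estimate $z_i$ has error at most $43\alpha\tau$.
- Property (S) holds at scale $600\tau$.
- At most $\alpha\tau'$ members $j$ of $U$ have error above $43\alpha\tau$, or lie within $600\tau$ positions of $i$ with $\{i,j\}$ withheld.

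Consider any other member $j$ of $U$. If $j\notin J_i$, it is classified correctly. If $j\in J_i$, then $|\rho_U(j)-\rho_U(i)|\le172\alpha\tau$. By (S), it is within $600\tau$ positions of $i$, so the pair is not withheld and its summand is unbiased.

Thus, conditional on $\pi^*$ and everything preceding the batch, $z_i'$ has bias at most $\alpha\tau'$ before rounding, and $|J_i|\le C\alpha\tau$. Bernstein's inequality bounds its fluctuation, except with probability $\epsilon_0$, by

$$C\sqrt{\frac{\alpha\tau H}{\lambda'^2q''}}+\frac{CH}{\lambda'q''}\le C\alpha\tau'.$$

Rounding adds at most $\alpha\tau'$. Two more applications of Lemma 5.2 give $(C\tau',Cm^4\epsilon)$-positions. The claim follows from the choice of $\tau_*$, since $m$ is large. ∎

### 5.2. Sending Scores and Outcomes

*Proof of Theorem 5.1.* Let $\bar\tau$ be the value of $\tau_*$ for $\alpha_0=1/4$ and $q''=q'$. Then

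$$n/m\le\bar\tau\le C(n/m)s^4\log m.$$

Starting from $\epsilon_0$, we use at most $3s$ successive refinement steps. All failure probabilities therefore remain at most $1/m$.

*Local preparation.* Each machine first computes $(12\kappa\bar\tau,m^{5s}\epsilon_0)$-positions without communicating. If $n\le12\kappa\bar\tau$, the estimate zero suffices. Otherwise $K<m/12$, and machine $k$ uses the reference sets $U_c=D_k\cap V_{c-1}$. They have density at least $1/(4K)$, and the machine stores all the required comparisons. Starting from $\tau=n$, it reaches $\tau\le2K\bar\tau$ in $s$ steps.

*First protocol.* In each round, perform a refinement step with $U_c=V_{c+1}$. The machine of $i$ stores the comparisons needed for $z_i'$, and broadcasts this value in $O(\log m)$ bits. Everyone then performs steps 2 and 3. In the first round, each machine uses its own local positions as input.

After $t$ rounds the accuracy is $\tau=(12\kappa)^{1/2^t}\bar\tau$. The total communication is $O(ns\log m)\le nB/2$ bits.

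*Second protocol.* Run the first protocol, and put $w=(12\kappa)^{1/2^{r-1}}$. Before the last round, every machine has positions $x$ of accuracy $\tau=w\bar\tau$. Thin the last $s$ batches publicly by the factor

$$\nu=\min\left\{1,\ \frac{cB}{ws^4\log^2m}\right\}.$$

In the last round, each machine also sends its outcomes in these batches for the pairs with $|x_i-x_j|\le602\tau$.

For each owner $i$, the expected number of $j$ satisfying this inequality is at most $C\tau+2n/m=O(\tau)$. The expected number of outcomes sent for $i$ is therefore $O(\nu q\tau)$. An outcome is identified by its index in the public list of $i$'s pairs in that batch. Given that the pair is sent, this list has expected length at most $m+1$, so the index costs $O(\log m)$ bits in expectation. Including separators, the extra cost per object is $O(\nu ws^4\log^2m+s)$. This is at most $B/2$ when $c$ is small.

A pair within $600\tau$ positions is withheld only if one of its two position estimates is inaccurate. Lemma 5.3 thus lets the server perform $s$ further steps on its own, starting from the public positions and using $\tau_*=\bar\tau/\nu$. If $\tau<\tau_*$, no steps are needed. Since $\tau/\tau_*\le12m$, the resulting accuracy is at most $4\bar\tau/\nu$.

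*Prediction.* The better of the two protocols has accuracy at most

$$C(n/m)s^8\log^3m\cdot\Phi_r(\kappa,B).$$

Clip its estimates $x_i$ to $[0,n]$ and sort them to obtain $\hat\pi$. Sorting minimizes $\sum_i|x_i-\pi(i)|$ over permutations $\pi$. By (1) and the triangle inequality,

$$\operatorname{inv}(\hat\pi)\le2\sum_i|x_i-\pi^*(i)|.$$

Failures contribute at most $n/m$ to the expectation of each term. Since $s^8\le C\log m$, the theorem follows. ∎

Because $\gamma$ is arbitrary, Theorems 4.1 and 5.1 determine the exponent of the optimal error.

**Corollary 5.4.** *Fix $p\in(1/2,1)$, $r\ge1$ and $\beta>0$. Let $m\to\infty$ with $K\le m\le n$ and $\log K/\log\log m\to\infty$. Then*

$$\eta_r(K^\beta)=\frac{K^{\psi+o(1)}}m,\qquad
\psi=\max\big\{0,\ \min\{2^{-r},\ 2^{1-r}-\beta\}\big\}.$$

They also determine the number of rounds needed when messages are short.

**Corollary 5.5.** *Fix $p\in(1/2,1)$ and $a>4$, and let $m$ be large. The least number of rounds in which $(\log m)^a$ bits per object achieve error $(\log m)^a/m$ is*

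$$\log_2\left(1+\frac{\log\kappa}{\log\log m}\right)+O_{p,a}(1).$$

*Proof.* By Theorem 5.1, it suffices that $\kappa^{1/2^r}\le(\log m)^{(a-4)/2}$. By Theorem 4.1 with $\gamma=1/2$, it is necessary that $\kappa^{1/2^{r+1}}\le C(\log m)^{2a+3}$. Take logarithms twice. ∎

**Discussion.** In the regime of Corollary 5.4, bits and rounds play different roles. With one round, increasing the budget from polylogarithmic size to $\sqrt K$ bits per object leaves the error at $K^{1/2+o(1)}/m$. Spending the same $\sqrt K$ bits over two rounds gives $K^{o(1)}/m$. Theorem 4.1 shows that the plateau belongs to the problem itself: no other encoding improves the exponent attained by sending scores or individual outcomes.

## 6. Conclusions

We determined the optimal error of distributed ranking as a function of the numbers of comparisons, machines, rounds and bits. The bounds agree up to a factor $\kappa^{o(1)}\operatorname{polylog}(m)$ for budgets of at least $C\log^2m$ bits per object. They identify when the one-round guarantee of Wauthier et al. can be improved, and by how much.

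The lower bound uses nonzero noise, and it uses the fact that each outcome is stored on only one machine. It does not cover noiseless comparisons or outcomes known to both machines. Removing the remaining factors would also be useful, particularly when $K$ is only polylogarithmic in $m$.
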